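# The Distortion–Sample Trade-off for Low-Temperature Ising Models with Side Information

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery, up to edit distance $z$, of two partially identical ferromagnetic Ising graphs with $p$ nodes, coupling $\lambda$, degrees at most $d$ and at most $k$ edges. We determine to first order the least distortion achievable with $e^{2c\lambda d}$ samples, for every $c\ne1,2$, by decoders that may be randomized and may output any graphs. The result holds at low temperature: $d$, $k/d$ and $\lambda k/d$ diverge, $\lambda d\gg\log(d\log p)$, $d=o(p)$, and the non-shared nodes can carry $k$ edges. In this regime the exponent of the sample complexity depends on the distortion. If $k=o(d^2)$ and $z/k$ is bounded away from one, the exponent is $4\lambda d$ up to $z=k^2/(4d^2)$ and then decreases to $2\lambda d$ along an explicit curve. Tolerating $o(k)$ errors can therefore reduce the sample complexity to roughly its square root. If $k\ge d^2$, the exponent remains $4\lambda d$, so earlier sufficient conditions with exponent $2\lambda d$ cannot hold as stated.**

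## I. Introduction

A graphical model describes the conditional dependence among random variables by a graph, and structure learning seeks this graph from samples. When two models are known to agree on part of their structure, the samples of each are side information for the other. At low temperature the number of samples needed is exponential in the degree. It is then natural to ask how much can be saved by accepting some wrong edges.

Sihag and Tajer [1] posed this question for pairs of degree- and edge-bounded Ising models, following their work on other classes and on exact recovery [2], [3]. Their sufficient condition has exponent $2\lambda d$, and their necessary condition has exponent $\lambda(d-2)/4$. The distortion $z$ appears in neither exponent.

In this paper we give sufficient and necessary conditions whose exponents match in the low-temperature regime (A) of Section III. Up to lower-order factors, $e^{2\lambda d}$ samples reveal all the degrees. For $D\ge d$, a total of $e^{2\lambda D}$ samples also reveals every pair of nodes whose degrees sum to at most $D$. In the worst case the remaining pairs must be guessed, and the edge budget limits their number. The optimal distortion is thus the value of an extremal problem on weighted graphs, which we solve asymptotically for $k=o(d^2)$ and for $k\ge d^2$.

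For single graphs, information-theoretic limits of exact recovery were established in [4] and [5]. The sufficient condition in [4] for unknown weights has exponent $4\lambda d$, and interaction screening achieves $6\lambda d$ in polynomial time [6]. The optimal constant is left open between 1 and 4 in [7]. Scarlett and Cevher [8] proved necessary conditions for approximate recovery and found it about as hard as exact recovery in many regimes. Gangrade, Nazer and Saligrama [9] raised the necessary exponent for degree-bounded graphs to $2\lambda d$. To our knowledge, no earlier result determines how the exponent depends on the distortion.

We use several known ideas. Node-wise conditional likelihood is a standard estimator [10], which we analyze through the Edwards–Sokal coupling [11]. Hiding edges among aligned spins goes back to [4], and our ensembles are variants of random two-lifts [12]. The extremal inequality in Proposition 1 is a counting version of the tail bounds of Hoeffding and Shrikhande [13] and Meester [14]. The connection of such bounds with fractional matching problems appears in [15].

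## II. Graph Model

Let $\mathcal G_i=(V,E_i)$, $i\in\{1,2\}$, be simple graphs on $V=\{1,\dots,p\}$. Node $u$ has neighborhood $\mathcal N_i(u)$ and degree $d^i_u$ in $\mathcal G_i$. For a known $\lambda>0$, the model on $\mathcal G_i$ is

$$f_i(x)=\frac1{Z_i}\exp\Big(\lambda\sum_{uv\in E_i}x_ux_v\Big),\qquad x\in\{-1,1\}^p. \tag{1}$$

Each edge is counted once, as in [4]. If ordered pairs are summed, $\lambda$ should be replaced by $2\lambda$ in our results. Logarithms are natural, and $a\sim b$ means $a/b\to1$.

## III. Problem Formulation

### A. Graph Similarity Models

Fix $\eta,\gamma\in(0,1)$ and a known cluster $V_c\subseteq V$ of size $q=\lfloor\eta p\rfloor$. Let $\bar q=p-q$.

**Definition 1** ([1]). *The class $\bar{\mathcal I}$ consists of the pairs $(\mathcal G_1,\mathcal G_2)$ in which each graph has at most $k$ edges and degrees at most $d$, and the two graphs induce the same subgraph on $V_c$, with at most $\lfloor\gamma k\rfloor$ edges.*

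Throughout, $m\triangleq k/d$.

### B. Recovery Criterion

A decoder observes $n$ independent samples from each model and outputs edge sets $\hat E_1,\hat E_2$. Its probability of error at distortion $z$ is

$$\mathsf P(\bar{\mathcal I},z)\triangleq\max_{(\mathcal G_1,\mathcal G_2)\in\bar{\mathcal I}}\mathbb P\Big[\max_{i}|E_i\Delta\hat E_i|>z\Big].$$

Unless stated otherwise, a decoder may be randomized and its output need not lie in $\bar{\mathcal I}$. Given $\delta\in(0,1)$, let $z^*(n)$ be the least $z$, and $n^*(z)$ the least $n$, for which some decoder achieves $\mathsf P(\bar{\mathcal I},z)\le\delta$.

Our asymptotic results keep $\eta,\gamma,\delta$ fixed, let $p\to\infty$, and assume

$$d\to\infty,\quad d=o(p),\quad k\le\frac{\bar qd}2,\quad \min\{1,\lambda\}\,m\to\infty,\quad \log(d\log p)=o(\lambda d). \tag{A}$$

The last condition makes powers of $d$, $1/\lambda$ and $\log p$ negligible on the exponential scale.

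## IV. Main Results

A *fractional graph* assigns weights $w_{uv}\in[0,1]$ to the pairs of a finite node set. Its total weight must be at most $k$, and its degrees $w(u)\triangleq\sum_vw_{uv}$ must be at most $d$. For $D\in[d,2d]$, call a pair $uv$ *heavy* if $w(u)+w(v)>D$ and *light* otherwise. Define

$$\Phi(D)\triangleq\sup_w\sum_{uv\text{ heavy}}\min\{w_{uv},1-w_{uv}\}. \tag{2}$$

We call this sum the *value* of $w$. Note that $\Phi(2d)=0$. For $c\in(1,2)$, let

$$\phi(c)\triangleq\max\Big\{\frac1{c^2},\ \frac1{4(c-1)(3-c)}\Big\}. \tag{3}$$

The first term attains the maximum exactly when $c\ge6/5$. The function $\phi$ decreases continuously from $\infty$ to $1/4$.

**Proposition 1.** *Let $c\in(1,2)$.*

*(i) With $r=\lfloor\min\{m,d\}\rfloor$, we have $r(r-1)/4\le\Phi(cd)\le\min\{k,4\phi(c)m^2\}$.*

*If $c$ is fixed and $d,m\to\infty$, then:*

*(ii) $\Phi(cd)\sim\phi(c)m^2$ when $k=o(d^2)$;*

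*(iii) $\Phi(cd)\sim k$ when $4\phi(c)k\ge d^2$, and in particular when $k\ge d^2$.*

### A. Sufficient Conditions

Call a pair *resolved* in $\mathcal G_i$ if it is light in $\mathcal G_i$, or if it lies inside $V_c$ and is light in the other graph. The following theorem is non-asymptotic and does not need (A).

**Theorem 1.** *Let $D\in[d,2d]$ and $\ell=\log(4/\delta)$, and suppose that*

$$n\ge n_D\triangleq\frac{16\,e^{2\lambda D}}{(1-e^{-\lambda})^2}\log\frac{4p^{d+1}}\delta. \tag{4}$$

*(a) There is a randomized decoder that, for every pair in $\bar{\mathcal I}$ and with probability at least $1-\delta$, identifies all degrees, is correct on all resolved pairs, and satisfies*

$$\max_i|E_i\Delta\hat E_i|\le\Phi(D)+\sqrt{2\ell\,\Phi(D)}+\ell.$$

*(b) There is a deterministic decoder with values in $\bar{\mathcal I}$ that achieves $\mathsf P(\bar{\mathcal I},2\Phi(D))\le\delta$.*

*For $D=2d$, condition (4) may be replaced by $n\ge8\lambda^{-2}e^{4\lambda d}\log(8p^2/\delta)$.*

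In the regimes considered in [1], this gives the following.

1. $\lambda=\Theta(1)$ or $\lambda=\Theta(d)$: For every $c\in(1,2)$, the deterministic decoder achieves distortion $8\phi(c)k^2/d^2$ with $O(e^{2c\lambda d}d\log(p/\delta))$ samples.
2. $\lambda=O(1/d)$: As a by-product, $O(\lambda^{-2}\log(p/\delta))$ samples give exact recovery, which removes a factor $d$ from [1, Thm. 1].

Side information can be valuable on individual instances. A shared pair whose degrees sum to $2d$ in $\mathcal G_1$ but to at most $d$ in $\mathcal G_2$ is already resolved at $D=d$.

**Proposition 2.** *Assume (A) and $\log k=o(\lambda d)$. The guarantee of Theorem 1(a) is achievable with $n=e^{2\lambda D+o(\lambda d)}$ samples in time polynomial in $n$ and $p$.*

### B. Necessary Conditions

**Theorem 2.** *Assume (A) and fix $\epsilon\in(0,1)$. The following hold for every sequence of decoders.*

*(a) If $D/d\to c\in(1,2)$ and $\log n\le(2c+o(1))\lambda d$, then $\mathsf P(\bar{\mathcal I},(1-\epsilon)\Phi(D))\to1$.*

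*(b) If $\log n\le2c\lambda d$ for a fixed $c<1$, then $\mathsf P(\bar{\mathcal I},(1-\epsilon)k)\to1$.*

The two theorems match, including the leading constant of the distortion.

**Corollary 1** (Optimal distortion). *Assume (A) and let $\log n/(2\lambda d)\to c$. Then*

$$z^*(n)\sim k\quad(c<1),\qquad z^*(n)\sim\Phi(cd)\quad(1<c<2),$$

*and $z^*(n)=0$ for all large $p$ if $c>2$.*

**Corollary 2** (Optimal sample complexity). *Assume (A) and $z\le(1-\epsilon)k$ for a fixed $\epsilon>0$.*

*(a) If $k\ge d^2$, then $\log n^*(z)\sim4\lambda d$.*

*(b) If $k=o(d^2)$ and $zd^2/k^2\to\zeta\in[0,\infty]$, then*

$$\frac{\log n^*(z)}{\lambda d}\to\begin{cases}4,&0\le\zeta\le1/4,\\[2pt] 2/\sqrt\zeta,&1/4\le\zeta\le25/36,\\[2pt] 4-\sqrt{4-1/\zeta},&25/36\le\zeta\le\infty.\end{cases}$$

Neither $\eta$ nor $\gamma$ enters these limits. Under (A), side information therefore does not change the worst-case trade-off to first order. Table I gives an example in which every listed distortion is $o(k)$.

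**TABLE I.** Sample complexity for $\lambda=1$, $k=\lfloor d^{3/2}\rfloor$ and $p=d^2$.

| Distortion $z$ | $0$ | $d/4$ | $4d/9$ | $d$ | $d\log d$ |
|---|---|---|---|---|---|
| $\lim d^{-1}\log n^*(z)$ | $4$ | $4$ | $3$ | $4-\sqrt3$ | $2$ |

Under (A), the sufficient conditions in [1, Thm. 1], [4, Thm. 3(a)] and [9, Thm. 2] would give $\log n^*(z)\le(2+o(1))\lambda d$. By Corollary 2(a), they cannot hold as stated at low temperature. The obstruction is the exchange of edges $uv,u'v'$ for $uv',u'v$. The sums in (1) for the two graphs differ by

$$(x_u-x_{u'})(x_v-x_{v'}), \tag{5}$$

which vanishes unless *two* spins disagree with the majority. Theorem 1 restores the exponent $2\lambda d$ when $z\gg k^2/d^2$.

## V. Conclusion

In regime (A), we have identified the optimal distortion as a function of the exponent of the sample size. Approximate recovery is exponentially cheaper than exact recovery when $k=o(d^2)$ and $z$ exceeds $k^2/(4d^2)$ by a constant factor. It has the same exponent when $k\ge d^2$ and $z\le(1-\epsilon)k$.

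Our necessary conditions do not cover $k=O(d)$ or $\lambda k=O(d)$. When $k=\Theta(d^2)$ and $4\phi(c)k<d^2$, Corollary 1 applies, but we have no closed form for $\Phi$. For deterministic decoders with values in $\bar{\mathcal I}$, our bounds determine the optimal distortion to within a factor $2+o(1)$.

## Appendix A: Proof of Proposition 1

*Upper bounds.* Clearly $\Phi\le k$. Given $w$, put $x_u=w(u)/d$, $S=\{u:x_u>c-1\}$ and $\Sigma=\sum_{u\in S}x_u$. Every heavy pair lies in $S$.

On $S$ write $x_u=c-1+(2-c)y_u$ with $y_u\in(0,1]$. Heavy pairs satisfy $y_u+y_v>1$, so $y$ is a fractional vertex cover of the graph of heavy pairs. Every graph has a minimum fractional vertex cover with values in $\{1,\frac12,0\}$ [16]. Let such a cover take these values $a$, $g$ and $b$ times. Then

$$a+\tfrac c2g+(c-1)b\le\Sigma,$$

and the number of heavy pairs is at most $(a+g)^2/2+ab$.

For fixed $a$ this expression is convex in $(g,b)$, so over nonnegative reals it is maximized with $b=0$ or $g=0$. If $b=0$, it is at most $2\Sigma^2/c^2$. If $g=0$, it is at most

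$$\max_a\Big\{\frac{a^2}2+\frac{a(\Sigma-a)}{c-1}\Big\}=\frac{\Sigma^2}{2(c-1)(3-c)}.$$

Each heavy pair contributes at most $1/2$, so the value of $w$ is at most $\phi(c)\Sigma^2$. Since $\Sigma\le2m$, the upper bound in (i) follows.

We also have $d\Sigma\le k+|S|^2/2$ and $|S|\le2m/(c-1)$. If $k=o(d^2)$, then $m^2=o(k)$ and hence $\Sigma\le(1+o(1))m$. This is the upper bound in (ii).

*Lower bounds.* For (i), join $r$ nodes pairwise with weight $1/2$ and raise their degrees to $d$ by attaching leaves. The total weight is at most $rd\le k$, and all $\binom r2$ pairs are heavy.

For (ii) and (iii), define a graph $H$ on $N$ nodes and numbers $x_u$ as follows.

- If $c\ge6/5$, let $H$ be complete and $x_u=c/2+1/d$.
- If $c<6/5$, let $H$ consist of all pairs meeting a fixed set of $\lceil(c-1)N\rceil$ nodes, and let $x_u=\deg_H(u)/(N-1)$.

Given a budget $\Sigma\to\infty$, take $N$ maximal with $\sum_ux_u\le\Sigma$. In both cases, eventually $x_u\le1$ and $x_u+x_v>c$ on the edges of $H$. Moreover, $\sum_ux_u\sim\Sigma$, the graph $H$ has $(2+o(1))\phi(c)\Sigma^2$ edges, and $x_u=\deg_H(u)/\nu$ for a common $\nu\sim4\phi(c)\Sigma$.

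For (ii), take $\Sigma=m$ and give the edges of $H$ weight $1/2$. The degrees are $O(m)=o(d)$, so leaves can raise them to $dx_u$. The total weight is at most $k$, and the value is at least $(1-o(1))\phi(c)m^2$.

For (iii), take $\Sigma=2m$ and give the edges of $H$ weight $d/\nu\sim d^2/(8\phi(c)k)\le1/2$. The degrees are $dx_u$, every edge of $H$ is heavy, and the total weight lies between $(1-o(1))k$ and $k$. The value is therefore $(1-o(1))k$. ∎

## Appendix B: Proofs of Theorem 1 and Proposition 2

Fix one of the two graphs and a node $u$, and drop the index $i$. Given the other spins, $X_u$ has law $\pi_h(s)=e^{hs}/(2\cosh h)$, where $h=\lambda\sum_{v\in\mathcal N(u)}X_v$. For $\theta\in[0,1]^{V\setminus\{u\}}$, put $h'=\lambda\,\theta\cdot X$ and $a=\theta-\mathbf 1_{\mathcal N(u)}$, with $a_u=0$. Let $\mathcal L(\theta)$ be the product of $\pi_{h'}(X_u)/\pi_h(X_u)$ over the $n$ samples.

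**Lemma 1.** *We have*

$$\mathbb E\sqrt{\mathcal L(\theta)}\le\exp\Big(-\frac n8e^{-2\lambda d_u}\,\mathbb E\big(1-e^{-\lambda|a\cdot X|}\big)^2\Big). \tag{6}$$

*If $\sum_v\theta_v\le d$, we also have*

$$\mathbb E\sqrt{\mathcal L(\theta)}\le\exp\Big(-\frac n8\lambda^2e^{-2\lambda d}\,\mathbb E(a\cdot X)^2\Big). \tag{7}$$

*Proof.* Let $y=|h-h'|=\lambda|a\cdot X|$ and

$$b=\sum_{s=\pm1}\sqrt{\pi_h(s)\pi_{h'}(s)}=\frac{\cosh((h+h')/2)}{\sqrt{\cosh h\cosh h'}}.$$

Then $\mathbb E\sqrt{\mathcal L(\theta)}=(\mathbb Eb)^n\le e^{-n\mathbb E(1-b)}$, and

$$1-b\ge\frac{1-b^2}2=\frac{\sinh^2(y/2)}{2\cosh h\cosh h'}.$$

For (6), use $\cosh h'\le e^y\cosh h$ and $\cosh h\le e^{\lambda d_u}$. For (7), use $\cosh h\cosh h'\le e^{2\lambda d}$ and $\sinh(y/2)\ge y/2$. ∎

We next recall the Edwards–Sokal coupling [11]. Given $X$, open each edge whose endpoints agree independently with probability $1-e^{-2\lambda}$. Conditionally on the open edges, their connected components $C$ carry independent uniform signs.

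Write $a(C)=\sum_{v\in C}a_v$. If some $a(C)$ is nonzero, then $a\cdot X\ne0$ with conditional probability at least $1/2$. Also, $\{v\}$ is a component with probability at least $e^{-2\lambda d_v}$. Hence

$$\mathbb P[a\cdot X\neq0]\ge\begin{cases}\frac12&\text{if }\sum_va_v\ne0,\\[2pt] \frac12e^{-2\lambda d_v}&\text{if }a_v\ne0,\end{cases} \tag{8}$$

$$\mathbb E(a\cdot X)^2=\mathbb E\sum_Ca(C)^2\ge\sum_va_v^2e^{-2\lambda d_v}. \tag{9}$$

**Proof of Theorem 1.** *Step 1: degrees and resolved pairs.* Let $\hat{\mathcal N}(u)$ maximize the conditional likelihood of $X_u$ over the sets $A\subseteq V\setminus\{u\}$ with $|A|\le d$. There are at most $p^d$ such sets. By Markov's inequality,

$$\mathbb P[\hat{\mathcal N}(u)=A]\le\mathbb P[\mathcal L(\mathbf 1_A)\ge1]\le\mathbb E\sqrt{\mathcal L(\mathbf 1_A)}.$$

Call $A$ *harmful* if $|A|\ne d_u$, or if $uv$ is light for some $v\in A\Delta\mathcal N(u)$. Here $a\cdot X$ is an integer and $d_u\le D$. By (6), (8) and (4), each harmful set is therefore chosen with probability at most

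$$\exp\Big(-\frac n{16}(1-e^{-\lambda})^2e^{-2\lambda D}\Big)\le\frac\delta{4p^{d+1}}.$$

With probability at least $1-\delta/2$, no harmful set is chosen at any node of either graph. On this event the decoder knows all degrees. It therefore knows which pairs are light, and it knows the status of each light pair. Copying decisions between the graphs inside $V_c$ gives the status of all resolved pairs.

Under the alternative condition for $D=2d$, (7) and (9) give $\mathbb P[\hat{\mathcal N}(u)=A]\le\rho^{|A\Delta\mathcal N(u)|}$ with $\rho=\delta/(8p^2)$. The total probability of a wrong neighborhood is at most $2p((1+\rho)^p-1)\le\delta/2$, so the same conclusion holds.

*Step 2: unresolved pairs.* Work on the event of Step 1; outside it the output is immaterial. Let $\mathcal K_i$ be the polytope of all $w\in[0,1]^{\binom V2}$ that have the degrees of $\mathcal G_i$ and agree with $\mathcal G_i$ on its resolved pairs. The decoder knows $\mathcal K_i$, which contains $\mathcal G_i$. Each $w\in\mathcal K_i$ is a fractional graph in which every unresolved pair is heavy.

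For (b), output any member of $\bar{\mathcal I}$ that lies in $\mathcal K_1\times\mathcal K_2$. The average of the true and the estimated graph belongs to $\mathcal K_i$ and has value $|E_i\Delta\hat E_i|/2$. Thus $|E_i\Delta\hat E_i|\le2\Phi(D)$.

For (a), let $y$ assign a number in $[0,1]$ to each unresolved pair, and set

$$J(y,w)=\sum_{uv\text{ unresolved}}\big[y_{uv}(1-w_{uv})+(1-y_{uv})w_{uv}\big].$$

This function is affine in each argument. By the minimax theorem,

$$\min_y\max_{w\in\mathcal K_i}J(y,w)=\max_{w\in\mathcal K_i}\sum_{uv\text{ unresolved}}\min\{w_{uv},1-w_{uv}\}\le\Phi(D). \tag{10}$$

Take a minimizer $y$ and include each unresolved pair independently with probability $y_{uv}$. The number of errors is a sum of independent Bernoulli variables with mean at most $\Phi(D)$. By Bernstein's inequality, it exceeds $\Phi(D)+\sqrt{2\ell\Phi(D)}+\ell$ with probability at most $e^{-\ell}=\delta/4$ for each graph. ∎

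**Proof of Proposition 2.** After dualizing the inner maximum, (10) is a linear program of polynomial size. Only Step 1 needs to change.

An isolated node is uncorrelated with all others. By Griffiths' inequality, the endpoints of an edge have correlation at least $\tanh\lambda$. Thresholding the empirical correlations at $\frac12\tanh\lambda$ thus finds the set $U$ of non-isolated nodes, except with probability $p^2e^{-n\tanh^2(\lambda)/8}$. We analyze the remaining steps with the true $U$, noting that $|U|\le2k$.

For $u\in U$, the conditional log-likelihood is concave in $\theta\in[0,1]^{U\setminus\{u\}}$ and $2\lambda n$-Lipschitz in $\ell_1$. Maximize it to within 1, which takes polynomial time. Round the result to the grid of mesh $1/g$, where $g=\lceil4k\lambda n\rceil$. The resulting point $\hat\theta$ has $\mathcal L(\hat\theta)\ge e^{-2}$.

Call a grid point harmful if $|\sum_va_v|\ge1/2$, or if $|a_v|\ge1/2$ for some light pair $uv$. By (9) and the inequality $\sum_Ca(C)^2\ge(\sum_va_v)^2/(2k)$, a harmful point satisfies

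$$e^{-2\lambda d_u}\,\mathbb E(a\cdot X)^2\ge e^{-2\lambda D}/(8k).$$

Also $1-e^{-y}\ge y/(1+2\lambda k)$ for $0\le y\le2\lambda k$. By (6) and Markov's inequality, the probability that a harmful point is chosen at some node of either graph is at most

$$4k(g+1)^{2k}\exp\Big(1-\frac{ne^{-2\lambda D}}{64k(2k+1/\lambda)^2}\Big).$$

Under the hypotheses, both failure probabilities tend to zero for a suitable $n=e^{2\lambda D+o(\lambda d)}$. Rounding $\sum_v\hat\theta_v$ and each $\hat\theta_v$ to the nearest integer then gives the degrees and the status of all light pairs. ∎

## Appendix C: Proof of Theorem 2

A *template* is a graph together with disjoint pairs of nodes, called *twin pairs*, and a designated set of *switches*. A switch consists of two twin pairs $\{u,u'\}$ and $\{v,v'\}$ between which the graph has exactly a perfect matching. It *owns* the four pairs $uv,uv',u'v,u'v'$, and its *state* specifies which of the two matchings is present.

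Distinct switches own disjoint sets of pairs, and the degrees do not depend on the states. Let $f_\sigma$ denote the Ising model with state vector $\sigma$. The next lemma adds a few edges that align the spins and thereby hide the states.

**Lemma 2.** *Assume (A) and $k=O(d^2)$, and fix $\xi\in(0,1/8)$. Let $B$ be a template with $s$ switches on $M$ nodes, where $d\le M=O(d)$. Suppose that $B$ has degrees at most $(1-\xi)d$ and at most $(1-\xi)k$ edges, and that every owned pair has degree sum at least $L$, where $L\le2d$.*

*Then there are a template $B'$ on the same nodes and a distribution $Q$ with the following properties. The template $B'$ has degrees at most $d$, at most $k$ edges and $(1-o(1))s$ switches. Its models satisfy*

$$f_\sigma^{\otimes n}\ge(1-o(1))\,Q^{\otimes n}$$

*pointwise, uniformly over $\sigma$ and $n\le e^{2\lambda(L-5\xi d)}$.*

*Proof.* Put $\tau=\sqrt{m(1+1/\lambda)}$. By (A), $\tau\to\infty$, $\lambda\tau\to\infty$ and $\tau=o(m)=o(d)$. Let $R$ contain each pair of nodes independently with probability $\tau/d$. With probability tending to one:

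- $R$ has $o(k)$ edges, and only $o(s)$ switches own an edge of $R$. This follows from Markov's inequality, since the means are $O(\tau d)$ and at most $4s\tau/d$.
- $R$ has degrees at most $\xi d$, by Hoeffding's inequality.
- At least $\xi\tau d/4$ edges of $R$ leave each set $T$ with $\xi d\le|T|\le M/2$. Indeed, the mean is at least $\xi\tau d/2$, so Chernoff's bound gives a total failure probability of at most $2^Me^{-\xi\tau d/16}$.

Fix such an $R$. Let $B'=B\cup R$, and keep as switches only those that own no edge of $R$.

For a configuration $x$, let $T(x)$ be the smaller of its two sign classes. Call $x$ *good* if $|T(x)|<\xi d$ and $T(x)$ contains no owned pair. This notion does not depend on $\sigma$. If $x$ is good, then $T(x)$ misses one twin pair of each switch, so (5) vanishes for every switch. Hence $f_\sigma$ conditioned on the good set is a distribution $Q$ that does not depend on $\sigma$.

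Now $f_\sigma(x)$ is proportional to $e^{-2\lambda\,\mathrm{cut}(x)}$, where $\mathrm{cut}(x)$ counts the edges whose endpoints disagree. The normalizing constant is at least 1. The event $|T(x)|\ge\xi d$ therefore has probability at most $2^Me^{-\lambda\xi\tau d/2}$.

Next fix an owned pair $uv$, and suppose that $|T(x)|<\xi d$ and $u,v\in T(x)$. Each of $u$ and $v$ has fewer than $\xi d$ neighbors in $T(x)$, so flipping both spins lowers the cut by at least $L-4\xi d$. The flip is injective, so this event has probability at most $e^{-2\lambda(L-4\xi d)}$.

Consequently $f_\sigma\ge(1-\rho)Q$, where

$$\rho=2^Me^{-\lambda\xi\tau d/2}+M^2e^{-2\lambda(L-4\xi d)}.$$

For the stated range of $n$,

$$n\rho\le2^Me^{4\lambda d-\lambda\xi\tau d/2}+M^2e^{-2\lambda\xi d}\to0,$$

because $\tau\to\infty$, $\lambda\tau\to\infty$ and $\log d=o(\lambda d)$. ∎

*From templates to errors.* Suppose that $s\to\infty$. Let $\mathcal G_1$ consist of $j$ disjoint copies of $B'$ placed outside $V_c$, with independent uniform states. Let $\mathcal G_2$ be empty. The pair lies in $\bar{\mathcal I}$ whenever the copies fit and have at most $k$ edges in total.

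By Lemma 2, the samples of each copy can be generated by first tossing a coin that is independent of the states. The coin shows heads with probability $1-o(1)$, and on heads the samples are drawn from $Q^{\otimes n}$. By Markov's inequality, $(1-o(1))j$ coins show heads with probability tending to one.

Condition on the coins, all samples and the decoder's randomness. The states in the copies showing heads remain independent and uniform. Each of their switches contributes a number of errors in $[0,4]$ with mean 2, whatever the output is. By Chebyshev's inequality,

$$|E_1\Delta\hat E_1|\ge(2-o(1))js\quad\text{with probability tending to one.} \tag{11}$$

The maximal probability of error is at least this average probability, so it remains to construct templates. Passing to subsequences, we may assume that $k/d^2\to\infty$ or $k=O(d^2)$.

**Case 1: $k/d^2\to\infty$, both parts.** Take $r=\lfloor(1-\xi)d\rfloor$ twin pairs, with a switch between every two of them. Apply Lemma 2 with $d^2$ in place of $k$ and $L=2(r-1)$. It covers the given $n$ if $8\xi<2-c$.

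Use $j=\lfloor k/d^2\rfloor$ copies, which occupy at most $2k/d\le\bar q$ nodes. By (11), there are at least $(1-o(1))(1-\xi)^2k$ errors. Since $\Phi\le k$, a small $\xi$ proves both parts.

**Case 2: $k=O(d^2)$, part (a).** Fix a small $\beta>0$, and take a fractional graph $w$ of value at least $(1-\beta)\Phi(D)$. The set $S=\{u:w(u)>D-d\}$ contains every heavy pair. For large $p$, we have $|S|\le Km$ with $K=3/(c-1)$. Put

$$\alpha=\frac{\beta^2}{2K},\qquad\xi=\frac{\alpha(2-c)}{13},\qquad t(u)=\Big\lceil(1-\alpha)w(u)+\alpha\frac{D+2d}4\Big\rceil.$$

For large $p$, these target degrees satisfy

$$(1-\beta)w(u)+\alpha d/2\le t(u)\le\min\{w(u)+\alpha d,\ (1-\xi)d\}, \tag{12}$$

$$t(u)+t(v)\ge D+\alpha(2d-D)/2\ge D+6\xi d\quad\text{for heavy }uv. \tag{13}$$

We round $w$ using independent random variables. For $u\in S$, let $I_u$ be Bernoulli with mean $(1-\beta)/2$. For distinct $u,v\in S$, let $Y_{uv}\in\{0,1,2\}$ be $2w_{uv}$ rounded at random to an adjacent integer, with its mean preserved. Then

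$$\mathbb P[Y_{uv}=1]=2\min\{w_{uv},1-w_{uv}\}.$$

Create a twin pair for each $u$ with $I_u=1$. Join the twin pairs of $u$ and $v$ by a $Y_{uv}$-regular bipartite graph. Declare it a switch if $Y_{uv}=1$ and $uv$ is heavy.

*Degrees.* A twin of $u$ now has degree $\sum_vI_vY_{uv}$. This is a sum of $O(d)$ independent terms in $[0,2]$, with mean at most $(1-\beta)w(u)$. By (12) and Hoeffding's inequality, all these degrees are at most their targets with probability tending to one.

Raise each of them to exactly $t(u)$ using a pool of $d+\lceil4m\rceil$ new nodes. Process the twins one at a time and take pool nodes in cyclic order. No edge is repeated, and the pool degrees are at most $\lceil d/4\rceil$ if there are at most $k$ edges.

*Edges.* The total number of edges is

$$W=2\sum_{u\in S}I_ut(u)-2\sum_{uv\subseteq S}I_uI_vY_{uv}.$$

Let $w_S\le k$ be the total weight inside $S$. Then $\sum_{u\in S}w(u)\le k+w_S$, and (12) gives

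$$\begin{aligned}\mathbb EW&\le(1-\beta)(k+w_S)+\alpha Kk-(1-\beta)^2w_S\\&=(1-\beta)(k+\beta w_S)+\beta^2k/2\le(1-\beta^2/2)k.\end{aligned}$$

Changing one $I_u$ changes $W$ by $O(d)$, and changing one $Y_{uv}$ changes it by at most 4. By the Efron–Stein inequality, $\operatorname{Var}W=O(md^2)=o(k^2)$. Since $\xi<\beta^2/4$, we have $W\le(1-\xi)k$ with probability tending to one.

*Switches.* The number $s$ of switches has mean at least $(1-\beta)^3\Phi(D)/2$. Its variance is $O(m^3)$, again by Efron–Stein. Proposition 1(i) gives $\Phi(D)=\Omega(m^2)$, so $s\ge(1-\beta)^4\Phi(D)/2$ with probability tending to one.

Fix an outcome with all three properties. It has $O(d)=o(\bar q)$ nodes. By (13), Lemma 2 applies with $L=D+6\xi d$. It covers all $n\le e^{2\lambda(D+\xi d)}$, and hence the given $n$. By (11) with $j=1$, there are at least $(1-o(1))(1-\beta)^4\Phi(D)$ errors. A small $\beta$ proves (a).

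**Case 3: $k=O(d^2)$, part (b).** If $k\ge d^2$, apply part (a) with $D=3d/2$, together with Proposition 1(iii).

Otherwise take one group of $a=\lfloor m/2\rfloor$ twin pairs and another of $b=\lfloor(1-\xi)d\rfloor$ twin pairs. Put a switch between every two twin pairs from different groups. The degrees are $b$ and $a\le d/2$, and there are $2ab\le(1-\xi)k$ edges. Lemma 2 applies with $L=b$ and covers the given $n$ if $7\xi<1-c$. By (11), there are at least $(2-o(1))ab\sim(1-\xi)k$ errors. A small $\xi$ proves (b). ∎

## Appendix D: Proofs of the Corollaries

Under (A), $\log n_D=2\lambda D+o(\lambda d)$ uniformly in $D$.

*Corollary 1.* For $c>2$, apply Theorem 1(b) with $D=2d$. For $c<1$, use Theorem 2(b) and the fact that the empty output has distortion at most $k$.

For $1<c<2$, choose $D$ with $n_D=n$, so that $D/d\to c$. By Proposition 1(i), both $\Phi(D)$ and $\Phi(cd)$ tend to infinity. Theorems 1(a) and 2(a) give

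$$(1-o(1))\Phi(cd)\le z^*(n)\le(1+o(1))\Phi(D).$$

The same theorems at $n'=\lceil n_{cd}\rceil$ give

$$(1-o(1))\Phi(D)\le z^*(n')\le(1+o(1))\Phi(cd).$$

Hence $z^*(n)\sim\Phi(cd)$. ∎

*Corollary 2.* The function $z^*$ is nonincreasing. By Corollary 1, every limit point of $\log n^*(z)/(2\lambda d)$ therefore lies in $[1,2]$. Fix $c\in(1,2)$ and let $n=\lceil e^{2c\lambda d}\rceil$.

If $k\ge d^2$, then $z^*(n)\sim k$ by Proposition 1(iii), so eventually $n^*(z)>n$. Letting $c\to2$ proves (a).

If $k=o(d^2)$, then $z^*(n)\sim\phi(c)m^2$ by Proposition 1(ii). Thus eventually $n^*(z)>n$ if $\phi(c)>\zeta$, and $n^*(z)\le n$ if $\phi(c)<\zeta$. The limit of $\log n^*(z)/(2\lambda d)$ is therefore 2 for $\zeta\le1/4$, 1 for $\zeta=\infty$, and $\phi^{-1}(\zeta)$ in between. Inverting (3), with $\phi(6/5)=25/36$, proves (b). ∎

## References

[1] S. Sihag and A. Tajer, "Approximate recovery of Ising models with side information," in *Proc. IEEE International Symposium on Information Theory*, 2020.

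[2] S. Sihag and A. Tajer, "Structure learning with side information: Sample complexity," in *Proc. Advances in Neural Information Processing Systems*, 2019.

[3] S. Sihag and A. Tajer, "Structure learning of similar Ising models: Information-theoretic bounds," in *Proc. IEEE International Symposium on Information Theory*, 2019.

[4] N. P. Santhanam and M. J. Wainwright, "Information-theoretic limits of selecting binary graphical models in high dimensions," *IEEE Transactions on Information Theory*, vol. 58, no. 7, pp. 4117–4134, 2012. Theorem numbers follow arXiv:0905.2639.

[5] R. Tandon, K. Shanmugam, P. Ravikumar, and A. G. Dimakis, "On the information theoretic limits of learning Ising models," in *Proc. Advances in Neural Information Processing Systems*, 2014.

[6] M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, "Interaction screening: Efficient and sample-optimal learning of Ising models," in *Proc. Advances in Neural Information Processing Systems*, 2016.

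[7] A. Y. Lokhov, M. Vuffray, S. Misra, and M. Chertkov, "Optimal structure and parameter learning of Ising models," *Science Advances*, vol. 4, no. 3, 2018.

[8] J. Scarlett and V. Cevher, "On the difficulty of selecting Ising models with approximate recovery," *IEEE Transactions on Signal and Information Processing over Networks*, vol. 2, no. 4, pp. 625–638, 2016.

[9] A. Gangrade, B. Nazer, and V. Saligrama, "Limits on testing structural changes in Ising models," arXiv:2011.03678, 2020.

[10] P. Ravikumar, M. J. Wainwright, and J. D. Lafferty, "High-dimensional Ising model selection using $\ell_1$-regularized logistic regression," *The Annals of Statistics*, vol. 38, no. 3, pp. 1287–1319, 2010.

[11] R. G. Edwards and A. D. Sokal, "Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm," *Physical Review D*, vol. 38, pp. 2009–2012, 1988.

[12] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, pp. 495–519, 2006.

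[13] W. Hoeffding and S. S. Shrikhande, "Bounds for the distribution function of a sum of independent, identically distributed random variables," *The Annals of Mathematical Statistics*, vol. 26, pp. 439–449, 1955.

[14] L. E. Meester, "Extremal distributions for tail probabilities of sums of iid random variables on [0,1]," arXiv:0808.1669, 2008.

[15] T. Łuczak, K. Mieczkowska, and M. Šileikis, "On maximal tail probability of sums of nonnegative, independent and identically distributed random variables," *Statistics & Probability Letters*, vol. 129, pp. 12–16, 2017.

[16] G. L. Nemhauser and L. E. Trotter, "Properties of vertex packing and independence system polyhedra," *Mathematical Programming*, vol. 6, pp. 48–61, 1974.
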